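# Stability of Q-Learning in Competitive Networks: An Exact Criterion and an Earlier Onset of Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Calculations from statistical mechanics predict when Q-Learning is unstable in large random competitive games. They are not rigorous, they test the fixed point only at zero frequency, and the network version assumes equal degrees. We prove a criterion for the existence of a stable equilibrium with diffuse strategies. It holds on every fixed network and is necessary and sufficient away from marginal cases.

We then show that the zero-frequency condition is not the stability boundary. Take a network of degree $N_0$, with $n$ actions per agent and payoff correlation $-1+\varepsilon$. As $n\to\infty$ and then $\varepsilon\to0$, the threshold exploration rate is asymptotic to $\kappa_*\varepsilon\sqrt{N_0/n}$, for an explicit constant $\kappa_*$. Above it a stable equilibrium exists, and below it every equilibrium is unstable. The earlier prediction is too small by a factor of order $\ln(1/\varepsilon)$.

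## 1 Introduction

In network zero-sum games, Q-Learning converges at every positive exploration rate (Leonardos, Piliouras and Spendlove 2021). Competition is seldom exactly zero-sum, so it matters how much exploration is needed once this structure is perturbed.

Hussain and Belardinelli (2024) study this question for Gaussian payoffs with correlation $\Gamma$ on networks of degree $N_0$. From a generating-functional calculation they predict instability when

$$N_0\Big\langle\Big|\frac{\tau}{\bar x}-N_0\Gamma\chi\Big|^{-2}\Big\rangle_*>1. \tag{1}$$

Here $\tau$ is the rescaled exploration rate, $\bar x$ is the fixed point of an effective dynamic, and $\chi$ is its integrated response to an additive field. They use the curve of equality in (1) as their estimate of the stability boundary. This leaves open whether the prediction holds for the game itself, what replaces it on irregular networks, and whether an equilibrium is stable when (1) fails.

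**Model and Contributions.** We answer these questions in the same model.

- Theorem 1 gives a two-sided stability criterion on any fixed network, for every $\Gamma\in(-1,0)$. Condition (1) is its zero-frequency part on a regular network.
- Theorem 2 finds the sharp threshold in nearly zero-sum games. It exhibits a range of exploration rates in which (1) detects no instability, yet every equilibrium is unstable.

**Related Work.** The zero-frequency method is due to Opper and Diederich (1992). It was applied to learning by Galla and Farmer (2013), and later by Sanders, Farmer and Galla (2018). The frequency-dependent response that we use already appears in the calculation of Hussain and Belardinelli, before the frequency is set to zero.

Rigorous results on general networks rest on monotonicity. Leonte et al. (2025), building on Hussain et al. (2024), obtain global convergence when the exploration rate exceeds $\max_{(k,l)}\|A^{kl}+(A^{lk})^\top\|$ times the spectral radius of the network. Their conclusion is stronger than local stability. For Gaussian payoffs, however, this bound has order $\sqrt n$, whereas the transition studied here has order $1/\sqrt n$.

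Non-real leading eigenvalues were found for sparse predator–prey matrices by Mambuca, Cammarota and Neri (2022). Counting stable equilibria by the Kac–Rice formula follows Ben Arous, Fyodorov and Khoruzhenko (2021). Our other main tools are the matching recursion of Heilmann and Lieb (1972) and the comparison with free probability of Bandeira, Boedihardjo and van Handel (2023).

## 2 Preliminaries

### 2.1 Game Model

Fix a connected simple graph on $N\ge2$ agents, with adjacency matrix $B$. Agent $k$ plays a distribution $x_k$ on $n$ actions and has reward vector $r_k=\sum_lB_{kl}A^{kl}x_l$. A *Quantal Response Equilibrium* (QRE) at exploration rate $T>0$ is a joint strategy with $x_{ki}\propto\exp(r_{ki}/T)$.

**Payoff Correlations.** The pairs $(A^{kl}_{ij},A^{lk}_{ji})$ are independent centred Gaussian vectors with unit variances and correlation $\Gamma\in(-1,0)$. We write $\gamma=-\Gamma$ and $\varepsilon=1+\Gamma$. "With high probability" refers to $n\to\infty$, with the network and $\Gamma$ fixed.

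### 2.2 Learning Model

The Q-Learning dynamics are

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-x_k\cdot r_k+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$

We set $T=\tau/\sqrt n$ with $\tau>0$ fixed. Let $W$ be the matrix with blocks $B_{kl}A^{kl}/\sqrt n$, and let $\langle\cdot\rangle$ denote the average over actions. For $h\in\mathbb R^{Nn}$ define

$$y_{ki}=\frac{e^{h_{ki}/\tau}}{\langle e^{h_k/\tau}\rangle},\qquad D_k=\operatorname{diag}(y_k)-\frac{y_ky_k^\top}n,\qquad D=\bigoplus_kD_k .$$

Then (QLD) is the image of $\dot h=T(Wy-h)$ under $x=y/n$. The QRE correspond bijectively to the solutions of $h=Wy$. The Jacobian is $(WD-\tau)/\sqrt n$, up to $N$ stable directions that do not affect $x$.

**Definition 1.** A QRE is *stable* if all eigenvalues of $WD$ have real part less than $\tau$. It is *weakly stable* if all have real part at most $\tau$, and *unstable* if it is not weakly stable. It is *$K$-diffuse* if $\langle y_k^2\rangle\le K$ for every $k$.

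## 3 Statistical Analysis of Learning in Networks

We first describe the possible limiting shapes of an equilibrium, and then decide which of them are stable. The proofs are in the Appendix.

### 3.1 Effective Fixed Points

Given $v_k,a_k>0$, let $\eta_k\sim\mathcal N(0,v_k)$ and define $Y_k>0$ by

$$\tau\ln Y_k+a_kY_k=\eta_k-\rho_k,$$

where the constant $\rho_k$ is fixed by $\mathbb EY_k=1$. Put $q_k=\mathbb EY_k^2$ and $\chi_k=\mathbb E[Y_k/(\tau+a_kY_k)]$. Gaussian integration by parts gives $\chi_k=\mathbb E[\eta_kY_k]/v_k$.

**Definition 2.** A *profile* is a pair $\theta=(v,a)$ satisfying

$$v=Bq,\qquad a=\gamma B\chi. \tag{2}$$

The distance $d_\theta(h)$ is the maximum over $k$ of the 2-Wasserstein distance between the empirical law of $h_k+a_ky_k$ and $\mathcal N(0,v_k)$.

On a regular network, the profiles that do not depend on $k$ are the effective fixed points in (1). We call them *symmetric*.

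### 3.2 Stability Analysis

For $\operatorname{Re}s>0$, let $G(s)$ be the unique solution with positive real parts (Lemma 1) of

$$G_k=\mathbb Eg_k,\qquad g_k=\frac{Y_k}{s+w_kY_k},\qquad w=\gamma BG. \tag{3}$$

Let $S=\operatorname{diag}(\mathbb E|g_k|^2)$, and let $\lambda(s)$ be the spectral radius of $SB$. This quantity controls the bulk of the spectrum.

The equilibrium depends on the payoffs, and this dependence can also create isolated eigenvalues. To locate them, put

$$\mathcal C_k(\phi,\psi)=\mathbb E[g_k\phi\psi]-\frac{\mathbb E[g_k\phi]\,\mathbb E[g_k\psi]}{G_k}.$$

Define diagonal matrices $R,V,U$ by

$$R_k=\frac{\mathcal C_k(Y_k,\eta_k)}{v_k},\qquad V_k=\mathcal C_k(Y_k,Y_k),\qquad U_k=\frac{G_k}{v_k}-\frac{\mathcal C_k(\eta_k,\eta_k)}{v_k^2},$$

and set

$$\Delta(s)=\det\begin{pmatrix}I-RB&\gamma VB\\ UB&I+\gamma RB\end{pmatrix}.$$

**Definition 3.** A profile is *stable* if $\lambda(s)<1$ and $\Delta(s)\ne0$ whenever $\operatorname{Re}s\ge\tau$. It is *unstable* if some $s$ with $\operatorname{Re}s>\tau$ has either $\lambda(s)>1$, or $\lambda(s)<1$ and $\Delta(s)=0$.

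The function $\lambda$ is the norm of the analytic operator $(B_{kl}\,g_k\otimes g_l)_{k,l}$, and it tends to zero at infinity. By the maximum principle, a profile in neither class is marginal: the stability conditions fail only on the line $\operatorname{Re}s=\tau$.

**Theorem 1.** Fix the network, $\Gamma\in(-1,0)$ and $\tau,\delta>0$.

(a) For every $K$, with high probability each weakly stable $K$-diffuse QRE has $d_\theta\le\delta$ for some profile $\theta$ that is not unstable.

(b) If $\theta$ is a stable profile, then with high probability the game has a stable QRE with $d_\theta\le\delta$.

At $s=\tau$ we have $G=\chi$ and $w=a$. For a symmetric profile, (1) therefore says exactly that $\lambda(\tau)>1$, which by continuity makes the profile unstable. Theorem 1 also tests $s=\tau+i\omega$ for every frequency $\omega$. The next result shows that this changes the answer.

Let $Y_*=\sqrt{2\pi}\max(Z,0)$, with $Z$ standard normal, and define

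$$\kappa_*=\sup\Big\{\frac{\omega\operatorname{Re}G}{2|\operatorname{Im}G|}\;:\;\omega>0,\ \operatorname{Re}G>0,\ G=\mathbb E\frac{Y_*}{i\omega+GY_*}\Big\}. \tag{4}$$

**Theorem 2.** We have $1/\sqrt2\le\kappa_*<\infty$. For every network that is regular of degree $N_0$ and every $\delta>0$, there is $\varepsilon_0>0$ such that the following hold when $0<\varepsilon\le\varepsilon_0$.

(a) If $\tau\le(\kappa_*-\delta)\sqrt{N_0}\,\varepsilon$, then with high probability every QRE is unstable, and the initial conditions from which (QLD) converges form a Lebesgue-null set.

(b) If $\tau\ge(\kappa_*+\delta)\sqrt{N_0}\,\varepsilon$, then with high probability there is a stable QRE.

(c) For symmetric profiles with $\tau\le\varepsilon_0$, condition (1) holds if $\tau\le(\pi/\sqrt2-\delta)\sqrt{N_0}\,\varepsilon/\ln(1/\varepsilon)$. It fails if $\tau\ge(\pi/\sqrt2+\delta)\sqrt{N_0}\,\varepsilon/\ln(1/\varepsilon)$.

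### 3.3 Discussion

The ratio of the true threshold to the one given by (1) diverges as $\Gamma\to-1$. Informally, about half of the actions are then almost never played, and many more are played rarely. Slow modes put much of their weight on rarely played actions, where deviations from zero-sum payoffs have little effect. Oscillating modes put more weight on frequently played actions, and so lose stability first.

The qualitative conclusion of Hussain and Belardinelli survives. To leading order the threshold is $\kappa_*\sqrt2\,\varepsilon$ on a ring of any size, and $\kappa_*\sqrt{N-1}\,\varepsilon$ on the fully connected network.

Theorem 1(a) concerns diffuse equilibria, while Theorem 2(a) covers all equilibria. Our stability statements are local. We do not prove global convergence above the threshold, or chaos below it.

## 4 Conclusion

Apart from marginal cases, the stability of diffuse equilibria in large competitive network games is decided by two explicit functions, $\lambda$ and $\Delta$, on a half-plane. Their values at zero frequency do not suffice. It remains open whether $\Delta$ ever determines the boundary, and at which correlation the first instability moves away from zero frequency.

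# Appendix

## A Counting Equilibria

Constants $c,C>0$ never depend on $n$. Write $\sigma=\operatorname{Re}s$ and $f(s)=\det(I-WD/s)$. *Standard coordinates* are the independent $\mathcal N(0,1)$ variables that generate $W$.

Let $\mathcal H_K$ be the set of $h$ with $\langle h_k^2\rangle\le K$ and $\langle y_k^2\rangle\le K$ for all $k$. Since $\|W\|\le C$ with high probability, it suffices to count equilibria in such a set.

A sequence $h=h^{(n)}\in\mathcal H_K$ is *convergent* if the empirical law of each $y_k$ has a weak limit $\mu_k$. The eigenvalues of $D_k$ then have the same limit law, and their mean square is at most $K$. Every sequence has a convergent subsequence. For a convergent sequence, $G,w,S,\lambda$ are defined by (3) with $Y_k\sim\mu_k$.

Fix $h$, and put $q_k(h)=\langle y_k^2\rangle\ge1$ and $v(h)=Bq(h)$. We omit the argument $h$ in this section. The covariance $\Sigma$ of $Wy$ acts by

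$$(\Sigma\xi)_k=v_k\xi_k-\gamma y_k\sum_lB_{kl}\langle\xi_ly_l\rangle .$$

Since $|t^\top Bt|\le\sum_k v_kt_k^2/q_k$, both $\Sigma$ and $\Theta=\operatorname{diag}(v/q)-\gamma B$ have spectrum in $[c,C]$ on $\mathcal H_K$.

Let $p(h)$ be the density of $\mathcal N(0,\Sigma)$ at $h$. Let $\mathbb P_h$ be the law of $W$ given $Wy=h$. With $\tilde W$ unconditioned, it is realised by

$$W=\tilde W+\Xi,\qquad \Xi^{kl}=\frac{B_{kl}}n\big(\xi_ky_l^\top-\gamma y_k\xi_l^\top\big),\qquad \xi=\Sigma^{-1}(h-\tilde Wy). \tag{5}$$

Thus $\Xi$ has rank at most $2N$ and norm at most $C(1+\|\tilde W\|)$. Under both laws, $\|W\|>t$ has probability at most $e^{-cnt^2}$ for $t\ge C$.

For any $a\in\mathbb R^N$, put $\eta_k=h_k+a_ky_k$, $m_k=\langle\eta_ky_k\rangle/v_k$ and $e=\gamma Bm-a$. Direct multiplication gives

$$(\Sigma^{-1}h)_k=\eta_k/v_k+(\Theta^{-1}e)_k\,y_k/q_k. \tag{6}$$

Writing $\varphi_v$ for the density of $\mathcal N(0,vI_n)$, we obtain

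$$p(h)=e^{O(1)}\exp\Big[n\Big(a\cdot m-\frac\gamma2m^\top Bm-\frac12e^\top\Theta^{-1}e\Big)\Big]\prod_k\varphi_{v_k}(\eta_k). \tag{7}$$

The field $F(h)=h-Wy$ is smooth and Gaussian, with nondegenerate covariance. Its zeros are therefore almost surely nondegenerate. For $\Psi\ge0$, the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6) gives

$$\mathbb E\sum_{F(h)=0}\Psi(h,W)=\int p(h)\,\mathbb E_h\big[|f(\tau)|\Psi\big]\,dh. \tag{8}$$

## B Averaging the Determinant

Let $P(s)=\mathbb Ef(s)$ under the unconditioned law.

**Lemma 1.** For laws $\mu_k\neq\delta_0$ on $[0,\infty)$ with finite second moments, (3) has exactly one solution with positive real parts. It is analytic in $s$, and continuous under weak convergence of $\mu$ with bounded second moments. Along a convergent sequence, $n^{-1}\ln|P(s)|\to\operatorname{Re}\Lambda(s)$ for $\sigma>0$, where

$$\Lambda(s)=\sum_k\mathbb E\ln(1+w_kY_k/s)-\frac\gamma2G^\top BG .$$

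*Proof.* Put $M_k=\mathbb E[Y_k|s+w_kY_k|^{-2}]$. Every solution satisfies

$$G_k=\bar sM_k+\bar w_kS_k. \tag{9}$$

Hence $\gamma SB\operatorname{Re}G<\operatorname{Re}G$ entrywise. For two solutions, Cauchy–Schwarz gives $|G-G'|\le\gamma\sqrt{SS'}B|G-G'|$. It also gives $\gamma\sqrt{SS'}Bu<u$ for $u=\sqrt{\operatorname{Re}G\operatorname{Re}G'}$. So $G=G'$.

The law of $W$ is invariant under an orthogonal change of basis for each agent, so we may take $D=\operatorname{diag}(d_i)$. Let $P_{\mathcal J}$ be the expected principal minor of $I-WD/s$ on an index set $\mathcal J$. Only products of disjoint transpositions survive the expectation. So $P_{\mathcal J}$ is a sum over matchings, in which indices $i,j$ of neighbouring agents form a pair of weight $\gamma d_id_j/(ns^2)$. In particular $P(\tau)\ge1$.

Put $r_i^{\mathcal J}=P_{\mathcal J\setminus i}/(sP_{\mathcal J})$. Put $G_k^{\mathcal J}=n^{-1}\sum_j d_jr_j^{\mathcal J}$, summed over the indices of agent $k$ in $\mathcal J$. For an index $i$ of agent $k$,

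$$1/r_i^{\mathcal J}=s+\gamma d_i\,(BG^{\mathcal J\setminus i})_k. \tag{10}$$

By induction, $P_{\mathcal J}\ne0$ and $\operatorname{Re}(1/r_i^{\mathcal J})\ge\sigma$.

For large real $s$, the map in (3) is a contraction on nonnegative vectors. Iterating (10) shows that $G^{\mathcal J}$ tends to its fixed point whenever $\mathcal J$ omits $o(n)$ indices. Vitali's theorem extends this convergence to $\sigma>0$. The limit solves (3), and its real parts are positive by (9). Any $\mu$ can be approximated by diagonal matrices, so this proves existence. Continuity follows from compactness and uniqueness.

Finally, $P'/P=\sum_i(r_i-1/s)$, so $n^{-1}P'/P\to-w\cdot G/s=\Lambda'$. Both $n^{-1}\ln P$ and $\Lambda$ are $O(s^{-2})$ as real $s\to\infty$. ∎

**Lemma 2.** On $\mathcal H_K$, we have $\mathbb E|f(s)|^2\le4|P(s)|^2$ if $\sigma\ge\sqrt{2NK}$. Along a convergent sequence, $\lambda(s)>1$ implies $\mathbb E|f(s)|^2\ge e^{cn}|P(s)|^2$ for large $n$.

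*Proof.* Expand $f$ over permutations, and split each 2-cycle as $(W_{ij}W_{ji}+\gamma/n)-\gamma/n$. Two of the resulting centred monomials are orthogonal unless their permutations differ by reversing cycles. Hence

$$\mathbb E|f|^2=\sum_{\mathcal I}|P_{\mathcal I^c}|^2\prod_{i\in\mathcal I}\frac{d_i^2}{n|s|^2}\sum_{\varpi}\ \prod_{\text{cycles }z\text{ of }\varpi}(1+\Gamma^{|z|}).$$

Here $\varpi$ runs over the permutations of $\mathcal I$ that send every index to one of a neighbouring agent. All terms are nonnegative.

Now $P_{\mathcal I^c}/(s^{|\mathcal I|}P)$ is a product of ratios $r_i^{\mathcal J}$, each of modulus at most $1/\sigma$. The sum of $2^{\#\text{cycles}}$ over all permutations of $j$ points is $(j+1)!$. Therefore

$$\mathbb E|f|^2/|P|^2\le\sum_j(j+1)(NK/\sigma^2)^j\le4.$$

For the lower bound, keep only single cycles of even length $j\approx\alpha n$. Given $\delta>0$, take $\alpha$ small. By (10), each $|d_ir_i^{\mathcal J}|^2$ is then at least $(1-\delta)|d_i/(s+w_kd_i)|^2$. These weights are bounded, so excluding up to $j$ indices of an agent costs at most another factor $1-\delta$ per step. Summing over closed walks in the network gives

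$$\mathbb E|f|^2/|P|^2\ge j^{-1}(1-\delta)^{2j}\operatorname{tr}(SB)^j\ge j^{-1}\big((1-\delta)^2\lambda\big)^j.\qquad∎$$

**Lemma 3.** Fix $s\ne0$, and let $r=-1/4$ or $r>0$. Uniformly on $\mathcal H_K$,

$$(\mathbb E_h|f(s)|^r)^{1/r}=e^{o(n)}(\mathbb E|f(s)|^2)^{1/2}.$$

*Proof.* *One block.* Let $X$ be a real square matrix of size $n-1$, with independent $\mathcal N(0,\varepsilon/n)$ entries. Let $Z=X+H$, for any complex $H$. Put $t=n^{-1/4}$ and $L=\frac12\ln\det(ZZ^*+t^2)$. Then $L$ is $n^{3/4}$-Lipschitz in Hilbert–Schmidt norm, hence $Cn^{1/4}$-Lipschitz in standard coordinates.

For a complex orthogonal projection of rank $j$, the real part has trace $j$, rank at most $2j$, and eigenvalues in $[0,1]$. So at least $j/2$ of them are at least $1/4$. By Anderson's inequality, the distance from a row of $Z$ to a fixed subspace of codimension $j$ satisfies $\mathbb E\,\mathrm{dist}^{-1/2}\le(Cn/j)^{1/4}$.

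By Jacobi's identity, a principal minor of $(ZZ^*)^{-1}$ of order $j$ is a product of inverse squared distances from successive rows to subspaces of codimensions $1,\dots,j$. Expanding $\det(I+t^2(ZZ^*)^{-1})$ in these minors gives

$$\mathbb E\Big(\frac{e^L}{|\det Z|}\Big)^{1/2}\le\sum_j\binom nj\Big(\frac{(Ct^2n)^j}{j!}\Big)^{1/4}\le(1+t^{1/4})^ne^{Ctn}=e^{o(n)}.$$

Gaussian concentration and Cauchy–Schwarz now give $\|\det Z\|_r=e^{\mathbb EL+o(n)}$ for each stated $r$, uniformly in $H$. So all these norms agree up to $e^{o(n)}$. Changing $H$ to $H'$ changes their logarithms by at most $n^{3/4}\|H-H'\|_{\rm HS}+o(n)$.

Both conclusions extend to $\det(Z_0+Z_1(X+H)Z_2)$, for fixed matrices of compatible sizes. Generically this is a constant times a determinant of the form just treated, and the general case follows by Fatou's lemma.

*All blocks.* Let $\Pi_k=I-\mathbf 1y_k^\top/n$, a bounded projection onto $y_k^\perp$, and let $\Pi=\bigoplus_k\Pi_k$. As $D=\Pi^\top D\Pi$, we may replace $W$ in $f$ by $\Pi W\Pi^\top=W^\perp+H$. Here $W^\perp$ is the orthogonal compression of $W$ to $\bigoplus_k y_k^\perp$. The matrix $H$ is supported on edge blocks, and $\|H\|_{\rm HS}\le C\|W\|$.

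The matrix $W^\perp$ has the same law under $\mathbb P$ and $\mathbb P_h$, and is independent of $H$ under both. Write $W^\perp=X+W_0$, where $X$ has independent edge blocks as above and $W_0$ is an independent antisymmetric Gaussian matrix.

Apply the one-block bounds in turn, using Minkowski's inequality to exchange norms. This gives

$$\|f\|_{L^r(X)}=e^{\phi(W_0+H)+o(n)},$$

where $\phi$ is a $Cn^{3/4}$-Lipschitz function independent of $r$. Under either law, each fixed exponential moment of $\phi(W_0+H)-\mathbb E\phi(W_0)$ is $e^{o(n)}$. The lemma follows. ∎

Let $\mathcal S$ be the event that no eigenvalue of $WD$ has real part above $\tau$.

**Lemma 4.** Uniformly on $\mathcal H_K$,

$$\mathbb E_h[|f(\tau)|;\mathcal S]\le e^{o(n)}P(\tau)\big(\mathbb P_h(\mathcal S)+e^{-n}\big).$$

If a convergent sequence has $\lambda(s)>1$ for some $\sigma>\tau$, then $\mathbb P_h(\mathcal S)\le e^{-cn}$.

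*Proof.* We may work along a convergent sequence. Put $u_n=n^{-1}\ln|f|$. We claim that, for $\operatorname{Re}s_0>\tau$ and $\delta>0$, the event

$$\mathcal S\cap\{|u_n(s_0)-\operatorname{Re}\Lambda(s_0)|>\delta\}$$

has probability eventually below $e^{-Cn}$, for every $C$.

Suppose not. Apply Lemmas 1–3 and Markov's inequality with large $r$. Along a subsequence we can then select realisations in this event with $\|W\|$ bounded, and with $\limsup u_n\le\operatorname{Re}\Lambda$ on a countable dense subset of a far right half-plane.

The eigenvalues $z_i$ of $WD$ satisfy $\sum z_i=0$, $\sum|z_i|^2\le Cn$ and $\operatorname{Re}z_i\le\tau$. Hence $u_n$ is harmonic and locally bounded on $\sigma>\tau$, and is $O(s^{-2})$ for large real $s$. Let $u$ be a subsequential limit.

On the far half-plane, $\operatorname{Re}\Lambda-u$ is harmonic and nonnegative, and it is $O(s^{-2})$ on the real axis. By Harnack's inequality, a positive harmonic function on a half-plane is at least $c/s$ there. So $u=\operatorname{Re}\Lambda$ on the far half-plane, and by continuation on $\sigma>\tau$. This contradiction proves the claim.

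On $\mathcal S$ we have $|\det(\tau-WD)|\le|\det(s-WD)|$ for real $s>\tau$. Use the claim at such $s$ and let $s\downarrow\tau$. The exceptional event is negligible because $\mathbb E_h|f(\tau)|^2\le e^{Cn}$. This gives the first assertion.

If $\lambda(s)>1$, Lemma 2 and Lemma 3 with $r=-1/4$ give $u_n(s)>\operatorname{Re}\Lambda(s)+c$ outside an event of probability $e^{-cn}$. The claim then gives the second assertion. ∎

## C Fixed Points of the System

Define $\nu(dh)=p(h)P(\tau)\,dh$ on $\mathcal H_K$. A sequence *has profile* $\theta$ if $d_\theta(h)\to0$. Call $h$ *tame* if $\max y_{ki}\le\ln n$ and $\langle h_k^4+y_k^4\rangle\le C_0$ for all $k$, where $C_0$ is a large constant depending on $K$.

**Lemma 5.**

1. $\nu(\mathcal H_K)\le n^C$, and the points that are not tame have mass smaller than every power of $n$.
2. If $\nu(E_n)\ge e^{-o(n)}$ along a subsequence, then some further subsequence of points $h\in E_n$ has a profile.
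3. For every profile $\theta$ and $\delta>0$, we have $\nu(d_\theta\le\delta)\ge e^{-o(n)}$, provided $K$ is large enough.

*Proof.* For $a_k\ge0$, the map $h_k\mapsto h_k+a_ky_k$ is the gradient of a strongly convex function, hence a diffeomorphism. So

$$\pi_{v,a}(h)=\prod_k\varphi_{v_k}(h_k+a_ky_k)\det(I+a_kD_k/\tau)$$

is a probability density. Under it, the entries of $\eta_k=h_k+a_ky_k$ are independent $\mathcal N(0,v_k)$ variables.

Take $v=v(h)$, and let $a_k=a_k(h)\ge0$ minimise the strictly convex function

$$a\mapsto\frac{\langle(h_k+ay_k)^2\rangle}{2v_k}-\frac1n\ln\det(I+aD_k/\tau).$$

Then $a_k\le C$. Optimality gives $m_k\ge n^{-1}\operatorname{tr}D_k(\tau+a_kD_k)^{-1}\ge c$, with equality in the first inequality if $a_k>0$. Consequently $a_k$ maximises $e^{-nm_ka}\det(I+aD_k/\tau)$ over $a\ge0$.

Let $c_{k,j}$ be the coefficient of $a^j$ in this determinant. Counting matchings by the numbers $j_k$ of matched indices,

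$$P(\tau)=\sum_{j\in\mathbb N^N}\Big(\prod_kc_{k,j_k}\,j_k!\Big)\,[t^j]\exp\Big(\frac\gamma{2n}t^\top Bt\Big).$$

All coefficients are nonnegative, so the coefficient of $t^j$ is at most $e^{n\gamma m^\top Bm/2}\prod_k(nm_k)^{-j_k}$. Stirling's formula, with $a=j/(nm_k)$, gives

$$c_{k,j}\,j!\,(nm_k)^{-j}\le C\sqrt n\,\sup_{a\ge0}e^{-nm_ka}\det(I+aD_k/\tau).$$

Multiplying by (7) yields

$$p(h)P(\tau)\le n^C\,\pi_{v(h),a(h)}(h)\,e^{-cn|e|^2}. \tag{11}$$

Rounding $(v(h),a(h))$ to a grid of mesh $1/n$ changes $\ln\pi$ by $O(1)$, and there are polynomially many grid points. This proves $\nu(\mathcal H_K)\le n^C$.

Since $m\ge c$, the region where some $a_k(h)$ is small has $|e|\ge c$, and so has exponentially small mass. Elsewhere $y_{ki}$ is a $1/a_k$-Lipschitz function of $\eta_{ki}$ with average one. Thus

$$y_{ki}\le1+(|\eta_{ki}|+\langle|\eta_k|\rangle)/a_k. \tag{12}$$

Gaussian tail and moment bounds complete part 1.

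The Wasserstein distance of an empirical law is $n^{-1/2}$-Lipschitz in the sample. So (11) shows that, for each $\delta>0$, the set where $|e|>\delta$ or $d_{(v(h),a(h))}(h)>\delta$ has exponentially small mass. We can therefore choose $h\in E_n$ for which both quantities tend to zero.

Pass to a subsequence along which $(v(h),a(h))$ converges. The limit has $a>0$. The Lipschitz dependence of $y$ on $\eta$, with $\langle y_k\rangle=1$, shows that the empirical law of $(\eta_k,y_k)$ converges in 2-Wasserstein distance to the law of $(\eta_k,Y_k)$. Hence $q(h)\to q$ and $m\to\chi$, and (2) holds. This proves part 2.

Finally, along any sequence with profile $\theta$, (7) and Lemma 1 give $pP(\tau)=e^{o(n)}\pi_\theta$, because $G(\tau)=\chi$. Under $\pi_\theta$ we have $d_\theta\to0$ in probability. This proves part 3. ∎

We also record the derivatives of $q$ and $\chi$. Differentiating the equation for $Y$, subject to $\mathbb EY=1$, gives

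$$dq=R\,dv-2V\,da,\qquad d\chi=-\tfrac12U\,dv-R\,da, \tag{13}$$

where $R,V,U$ are formed with the weight $g=Y/(\tau+aY)$. Thus the Jacobian determinant of (2) is $\Delta(\tau)$. In particular, stable profiles are isolated.

## D Stability of the Fixed Points

Put $J=D^{1/2}(I+D)^{-1/2}$ and $\mathsf M(s,W)=s(I+D)^{-1}-JWJ$. Then $\det(s-WD)=\det(I+D)\det\mathsf M$. Use the coupling (5), write $\tilde f$ for the determinant formed with $\tilde W$, and put

$$\mathcal R=D(s-\tilde WD)^{-1}=J\,\mathsf M(s,\tilde W)^{-1}J .$$

Let $w^{(n)}$ solve (3) for the eigenvalue laws of the $D_k$, and put $g(D)=D(s+w^{(n)}D)^{-1}$. Solving a rank-one system gives

$$n^{-1}\phi^\top g(D_k)\psi=\langle g\phi\psi\rangle-\langle g\phi\rangle\langle g\psi\rangle/\langle g\rangle,\qquad g=\frac{y_k}{s+w_k^{(n)}y_k}. \tag{14}$$

Along a sequence with profile $\theta$, and for $\phi,\psi\in\{y_k,\eta_k\}$, this converges locally uniformly to the corresponding value of $\mathcal C_k$.

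On $\sigma\ge\sigma_0>0$ we have $|w^{(n)}|\le C$, and so $|t/(s+w^{(n)}t)|\le C(t+t^2)/|s|$. For tame $h$, it follows that (14), $G^{(n)}$ and $S^{(n)}$ are $O(1/|s|)$. Their convergence is then uniform on this half-plane. Passing to the limit along a tame sequence also shows that $\lambda\to0$ and $\Delta\to1$ as $|s|\to\infty$ there.

**Lemma 6.** Let $h$ have profile $\theta$, and let $\delta>0$.

1. Let $\Omega\subset\{\sigma>0,\ \lambda<1\}$ be compact. With probability $1-e^{-cn}$, throughout $\Omega$ we have $\|\mathsf M(s,\tilde W)^{-1}\|\le C(\theta,\Omega)$ and $|f/\tilde f-\Delta|\le\delta$.
2. Suppose $h$ is tame and $\lambda<1$ on $\{\sigma\ge\sigma_0\}$, where $\sigma_0>0$. With probability at least $1-e^{-\sqrt n}$, we have $\tilde f\neq0$ and $|f/\tilde f-\Delta|\le\delta$ throughout $\{\sigma\ge\sigma_0,\ |s|\le\ln^2n\}$.

*Proof.* We use Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel (2023). Let $X=A_0+\sum\zeta_\alpha A_\alpha$ be self-adjoint of dimension $d$, with independent standard Gaussians $\zeta_\alpha$. Let $X_{\rm free}$ be obtained by replacing these with free semicircular variables. Put $b_1^2=\|\sum A_\alpha^2\|$ and $b_2^2=\|\operatorname{Cov}X\|$. Then:

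- with probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(\sqrt{b_1b_2}(\ln d)^{3/4}+b_2t)$ of that of $X_{\rm free}$;
- the matrix expectations of $(iu-X)^{-1}$ and $(iu-X_{\rm free})^{-1}$ differ in norm by at most $b_1^2b_2^2u^{-5}$.

We apply these to the self-adjoint dilation of $\mathsf M$, for which $b_1\le C$ and $b_2\le C/\sqrt n$.

*The free model.* Let $\mathbf G=(I+D)(s+w^{(n)}D)^{-1}$. Then $\|\mathbf G\|\le C\ell$, where $\ell=1$ in part 1 and $\ell=\ln^2n$ in part 2. Write $\tilde W=\sum\zeta_\alpha E_\alpha$, and let $c_\alpha$ be the creation operators on the full Fock space. Put

$$L=\sum JE_\alpha J\otimes c_\alpha,\qquad L'=\sum JE_\alpha J\otimes c_\alpha^*.$$

Equation (3) gives $L'\mathbf GL=-w^{(n)}J^2$. As in Lehner (1999), we obtain the factorisation

$$\mathsf M_{\rm free}=(\mathbf G^{-1}-L')\,\mathbf G\,(\mathbf G^{-1}-L).$$

The map $Z\mapsto(\mathbf GL)^*Z(\mathbf GL)$ sends $\bigoplus_k z_kJ_k^2$ to $\bigoplus_k(BS^{(n)}z)_kJ_k^2$. It sends $I$ to a matrix bounded above by $C\ell^2J^2$. Since $\lambda^{(n)}\le1-c$, the norms $\|(\mathbf GL)^j\|$ sum to at most $C\ell$. The same holds for $L'\mathbf G$, by taking adjoints.

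The Neumann series therefore give $\|\mathsf M_{\rm free}^{-1}\|\le C\ell^3$. The matrix expectation of $\mathsf M_{\rm free}^{-1}$ is $\mathbf G$, because $L'$ annihilates the vacuum. The first cited bound now gives $\|\mathsf M^{-1}\|\le C\ell^3$ with probability $1-e^{-cn/\ell^6}$.

*Bilinear forms.* Let $\vartheta$ be a Lipschitz cutoff equal to one when this bound and $\|\tilde W\|\le C$ hold, and equal to zero when either fails by a factor of two. The second cited bound, with $u=n^{-1/10}$, gives $\|\mathbb E[\vartheta\mathcal R]-g(D)\|\le n^{-c}$.

Let $\tilde h=\tilde Wy$. For $\phi,\psi\in\{y,\eta,\tilde h\}$, let $[\phi,\psi]$ be the $N\times N$ matrix with entries $n^{-1}\phi_k^\top\mathcal R_{kl}\psi_l$. After multiplication by $\vartheta$, these forms and the traces $n^{-1}\operatorname{tr}\mathcal R_{kk}$ are $C\ell^C/\sqrt n$-Lipschitz in standard coordinates. So they concentrate, with failure probability $e^{-cn/\ell^C}$ for any fixed tolerance. For $\phi,\psi\in\{y,\eta\}$, their limits are given by (14).

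For $\tilde h$, use $d\mathcal R=\mathcal R\,d\tilde W\,\mathcal R$ and Gaussian integration by parts:

$$\mathbb E[\tilde W_{ij}\Phi]=n^{-1}\,\mathbb E[\partial_{ij}\Phi-\gamma\,\partial_{ji}\Phi].$$

Terms without a trace of $\mathcal R$ are $O(\ell^C/n)$, and terms involving derivatives of $\vartheta$ are negligible. Reading $G$ and $v$ as diagonal matrices, we obtain, for $\phi\in\{y,\eta\}$,

$$[\phi,\tilde h]\approx-\gamma[\phi,y]BG,\qquad[\tilde h,\phi]\approx GB[y,\phi],\qquad[\tilde h,\tilde h]\approx Gv-\gamma GBVBG .$$

Apply (6) to $h$, and also to $\tilde h$ with $a=0$. It gives $\xi_k=(\eta_k-\tilde h_k)/v_k(h)+t_ky_k$, where $t_k$ is below any fixed tolerance with probability $1-e^{-cn}$. With $\mathsf K=G/v$, therefore,

$$[y,\xi]\approx R+\gamma VB\mathsf K,\qquad[\xi,y]\approx R-\mathsf KBV,$$

$$[\xi,\xi]\approx2\mathsf K-U+\gamma RB\mathsf K-\mathsf KBR-\gamma\mathsf KBVB\mathsf K .$$

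By (5),

$$\frac f{\tilde f}=\det(I-\Xi\mathcal R)=\det\begin{pmatrix}I-[y,\xi]B&\gamma[y,y]B\\-[\xi,\xi]B&I+\gamma[\xi,y]B\end{pmatrix}.$$

Substitute the limits, and multiply on both sides by $\left(\begin{smallmatrix}I&0\\ \mathsf KB&I\end{smallmatrix}\right)$. The result is the matrix defining $\Delta$. A net of polynomial size makes all estimates simultaneous in $s$. ∎

## E Proof of Theorem 1

**Part (a).** Along a sequence with an unstable profile, $\mathbb P_h(\mathcal S)\le e^{-cn}$. If $\lambda(s)>1$, this is Lemma 4. Otherwise, apply Lemma 6(1) and Rouché's theorem on a small disc around the zero of $\Delta$.

Let $E_n$ consist of the points of $\mathcal H_K$ at distance more than $\delta$ from every profile that is not unstable. By (8) and Lemma 4, the expected number of weakly stable QRE in $E_n$ is at most

$$e^{o(n)}\int_{E_n}\big(\mathbb P_h(\mathcal S)+e^{-n}\big)\,d\nu .$$

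Suppose this is not exponentially small. Along a subsequence, a subset of $E_n$ of mass $e^{-o(n)}$ then has $\mathbb P_h(\mathcal S)\ge e^{-o(n)}$. Lemma 5(2) extracts from it a sequence with a profile. That profile must be unstable, a contradiction.

**Part (b).** Let $\theta$ be stable and put $\mathcal U_\delta=\{d_\theta\le\delta\}$. By (12), these compact sets lie in a fixed $\mathcal H_K$ for $\delta\le1$. We may decrease $\delta$ freely. Lemma 6 holds along every sequence with $d_\theta\to0$. By a diagonal argument, each conclusion of it used below therefore holds uniformly on $\mathcal U_{2\delta}$ for small $\delta$.

*Step 1: the size of the determinant.* The function $\Delta$ is real and nonzero on $[\tau,\infty)$, and tends to one. So $\Delta(\tau)>0$. With $C$ from Lemma 6(1) for $\Omega=\{\tau\}$, and $s_i$ denoting singular values, put

$$\mathcal L(W)=\ln\det\frac{I+D}\tau+\sum_i\ln\max\{s_i(\mathsf M(\tau,W)),1/C\}.$$

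This is $O(1)$-Lipschitz in standard coordinates, and $|\mathcal L(W)-\mathcal L(\tilde W)|=O(1+\|\tilde W\|)$ by (5). Moreover $|f(\tau)|\le e^{\mathcal L(W)}$. Since $(I-WD/\tau)^{-1}=I+WJ\mathsf M^{-1}J$, the adjugate of $I-WD/\tau$ has norm $O((1+\|W\|)e^{\mathcal L(W)})$. Thus $f(\tau)$, $\tilde f(\tau)$ and this adjugate have $L^2$ norms $O(e^{\mathcal L_0})$, where $\mathcal L_0=\mathbb E\mathcal L(\tilde W)$.

With probability as close to one as we wish, $\|\mathsf M(\tau,\tilde W)^{-1}\|\le C$ and $f/\tilde f\ge\Delta(\tau)/2$. On this event $|\tilde f|=e^{\mathcal L(\tilde W)}$. Its two parts with opposite signs of $\tilde f$ are at distance $c\sqrt n$ in standard coordinates, so one of them has probability $o(1)$. As $\mathbb E\tilde f=P(\tau)>0$, that is the negative part. Hence $P(\tau)\asymp e^{\mathcal L_0}$, and on $\mathcal U_{2\delta}$,

$$\mathbb E_hf(\tau)\ge cP(\tau),\qquad(\mathbb E_hf(\tau)^2)^{1/2}+\mathbb E_h\|\operatorname{adj}(I-WD/\tau)\|\le CP(\tau). \tag{15}$$

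*Step 2: existence.* The shell $\mathcal U_{2\delta}\setminus\mathcal U_\delta$ has exponentially small $\nu$-mass. Otherwise Lemma 5(2) gives a sequence in it with a profile $\theta'\ne\theta$. Since $\theta'=\lim(Bq(h),-\langle h\rangle)$, this profile is close to $\theta$ when $\delta$ is small. That contradicts the isolation of $\theta$.

Let $\psi$ be $2-d_\theta/\delta$ clipped to $[0,1]$. Its gradient is at most $n^C$, and vanishes almost everywhere off the shell. Define

$$Z=\sum_{F(h)=0}\psi(h)\operatorname{sgn}\det\nabla F,\qquad Z_t=\int\psi\,\phi_t(F)\det\nabla F\,dh,$$

where $\phi_t$ is a smooth, compactly supported approximate identity. As $t\to0$, we have $Z_t\to Z$ almost surely, and

$$\mathbb EZ_t\to z:=\int\psi\,p\,\mathbb E_hf(\tau)\,dh.$$

By (15) and Lemma 5(3), $z\ge e^{-o(n)}$.

The Piola identity shows that a variation $\dot F=-\dot Wy$ changes $Z_t$ at the rate

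$$-\int\phi_t(F)\,\nabla\psi^\top\operatorname{adj}(\nabla F)\,\dot F\,dh .$$

The Gaussian inequality $\mathbb E|Z_t-\mathbb EZ_t|\le C\,\mathbb E|\nabla Z_t|$, Fatou's lemma and (15) now give

$$\mathbb E|Z-z|\le n^C\nu(\mathcal U_{2\delta}\setminus\mathcal U_\delta)\le e^{-cn}.$$

So $\mathbb P(Z=0)\le e^{-cn}/z\to0$. With high probability, there is a QRE in $\mathcal U_{2\delta}$.

*Step 3: stability.* By continuity and the behaviour at infinity, $\lambda<1$ and $|\Delta|\ge c$ on a half-plane $\sigma\ge\sigma_0$ with $0<\sigma_0<\tau$. For tame $h$, the eigenvalues of $WD$ have modulus at most $\|W\|\ln n$. Lemma 6(2) therefore gives $\mathbb P_h(\text{not stable})\le2e^{-\sqrt n}$.

By (8), (15) and Cauchy–Schwarz, the expected number of QRE in $\mathcal U_{2\delta}$ that are not stable is at most

$$C\int_{\mathcal U_{2\delta}}\mathbb P_h(\text{not stable})^{1/2}\,d\nu.$$

This tends to zero by Lemma 5(1). ∎

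## F Nearly Zero-Sum Games

**Lemma 7.** For $\varepsilon$ small enough, depending only on the network, and each $\tau>0$, there is $K$ such that with high probability every QRE is $K$-diffuse.

*Proof.* Let $\mathcal Y_Q=\{y\ge0:\langle y\rangle=1,\ \langle y^2\rangle\le Q\}$. On this set $\langle y\ln y\rangle\le\ln Q$. For a standard Gaussian vector $\zeta$, the entropy inequality then gives

$$\mathbb E\max_{\mathcal Y_Q}\langle y\zeta\rangle\le\sqrt{2\ln Q}.$$

For large $L\le\sqrt{2n}$, the same expectation over $\mathcal Y_L$ is at least $c\sqrt{\ln L}$. To see this, split the actions into $\lceil n/L\rceil$ nearly equal groups and put equal mass on the maximiser in each.

Suppose a QRE has $Q/2<\max_lq_l\le Q$, with $Q\in[K,2n]$ dyadic. Let $k$ be a neighbour of a maximiser, and take $L=\sqrt Q$. Since $y_k$ maximises $\langle y'h_k\rangle-\tau\langle y'\ln y'\rangle$,

$$\langle y_kh_k\rangle\ge\max_{y'\in\mathcal Y_L}\langle y'h_k\rangle-\tau\ln L .$$

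For a standard Gaussian matrix $X$ and compact index sets, Gordon's (1985) inequality states that

$$\mathbb E\min_z\max_{y'}\big(y'^\top Xz+|y'||z|\zeta_0\big)\ge\mathbb E\min_z\max_{y'}\big(|z|\,\zeta\cdot y'+|y'|\,\zeta'\cdot z\big),$$

with independent standard Gaussian $\zeta_0,\zeta,\zeta'$. Let $z$ range over the neighbours' strategies in $\mathcal Y_Q$ with $|z|^2\ge nQ/2$. The expected minimum of $\max_{y'}\langle y'h_k\rangle$ is then at least

$$c\sqrt{Q\ln L}-C\sqrt{L\ln Q}-C\sqrt{QL/n}\ \ge\ c'\sqrt{Q\ln Q},$$

provided $K$ is large. Every other agent has $\langle y_lh_l\rangle\ge\langle h_l\rangle\ge-C\sqrt Q$ when $\|W\|\le C$.

On the other hand, $\sum_l\langle y_lh_l\rangle=y^\top Wy/n$ involves only the matrices $W^{kl}+(W^{lk})^\top$, whose entries have variance $2\varepsilon/n$. By the Sudakov–Fernique inequality, its expected maximum over $\mathcal Y_Q^N$ is at most $C\sqrt{\varepsilon Q\ln Q}$.

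Both extrema are $CQ/\sqrt n$-Lipschitz in standard coordinates. For small $\varepsilon$ and large $K$, the two bounds are therefore incompatible outside an event of probability $Ce^{-cn\ln Q/Q}$. The sum of these probabilities over dyadic $Q\le2n$ tends to zero. ∎

From now on the network is regular and we consider only profiles. Divide $B$ by $N_0$, and divide $\tau,s,\eta,\rho,a,w$ by $\sqrt{N_0}$. This preserves $\lambda$ and $\Delta$, so we may assume that $B$ is doubly stochastic. Constants below do not depend on $\varepsilon$ or $\tau$.

Put $H_k=\mathbb E[Y_k\ln Y_k]\ge0$. The equation for $Y$ gives

$$\chi v=\rho+\tau H+aq,\qquad\mathbb E(\eta-\rho)_+\le a+\tau,\qquad aq\le\sqrt{2v}\quad\text{if }\rho\ge0. \tag{16}$$

The last inequality follows from $aq^2\le\mathbb E[\eta Y^2]=2v\,\mathbb E[Y^2/(\tau+aY)]\le2v/a$.

**Lemma 8.** Along any sequence of profiles with $(\varepsilon,\tau)\to(0,0)$, we have $(v_k,a_k,\rho_k)\to(\pi,1/\sqrt2,0)$. Moreover $Y_k\to Y_*$, with all moments.

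*Proof.* Let $\eta_*\sim\mathcal N(0,\pi)$, so that $Y_*=\sqrt2(\eta_*)_+$. Make $(\eta_k,\eta_*)$ jointly Gaussian with covariance $c_k\in[0,\sqrt{\pi v_k}]$, and put $p_k=\mathbb E[Y_kY_*]$. By Cauchy–Schwarz and Brouwer's theorem, we can choose $c=Bp$.

Integration by parts and (2) give

$$\sum_k\mathbb E\big[(Y_k-Y_*)(\eta_k-a_kY_k-\eta_*+Y_*/\sqrt2)\big]=\varepsilon\sum_k\chi_k(v_k-c_k).$$

The $k$th term on the left equals $\tau H_k-\tau\mathbb E[Y_*\ln Y_k]+\mathbb E[Y_k(\eta_*)_-]$. Use $(\ln Y)_+\le\sqrt Y$ and $\tau(\ln Y)_-\ge(\rho-\eta)_+$. We obtain

$$\sum_kF_k\le\varepsilon\sum_k\chi_kv_k+N\sqrt\pi\,\tau,\qquad F_k=\tau H_k+\mathbb E[Y_*(\rho_k-\eta_k)_+]+\mathbb E[Y_k(\eta_*)_-].$$

We bound $\chi_kv_k$ in two cases.

- Suppose $\rho_k\ge\sqrt{v_k}$. The events $\eta_k\le\rho_k/2$ and $\eta_*\ge\sqrt\pi/4$ have probabilities summing to more than $1.09$. So $F_k\ge c\rho_k$, and (16) gives $\chi_kv_k\le CF_k$.
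- Suppose $\rho_k<\sqrt{v_k}$. The entropy inequality and $v_l\ge1$ give $\chi_l\le\sqrt{2\ln q_l}$. By Jensen's inequality, $a_k\le\sqrt{2\ln v_k}$. By (16), $c\sqrt{v_k}\le a_k+\tau$. For small $\tau$, this forces $v_k\le C$, $c\le a_k\le C$ and $|\rho_k|\le C$. Since $\chi_k\le1/a_k$, we get $\chi_kv_k\le C$.

It follows that every $F_k\to0$, so eventually only the second case occurs. In any subsequential limit, $Y_k=(\eta_k-\rho_k)_+/a_k$. The vanishing of $F_k$ makes the events $\{\eta_k>\rho_k\}$ and $\{\eta_*>0\}$ agree almost surely. Hence $\rho_k=0$ and $Y_k$ has the law of $Y_*$. Then $v_k=\pi$ and $a_k=1/\sqrt2$. The bound $Y\le1+(\eta-\rho)_+/a$ gives convergence of moments. ∎

### Proof of Theorem 2

**The constant.** For a pair $(\omega,G)$ in (4), identity (9) gives $S=1$ and $\omega M=-2\operatorname{Im}G$. The ratio in (4) is therefore $\operatorname{Re}G/M$.

Consider any scalar solution of (3) with $S\ge1$ and $\mathbb EY^4\le C$. Since $|g|\le1/\operatorname{Re}w$, for every $L>0$ we have

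$$1\le S\le LM+CL^{-4}(\operatorname{Re}w)^{-2}.$$

Taking $L$ of order $(\operatorname{Re}w)^{-1/2}$ gives

$$M\ge c\sqrt{\operatorname{Re}w}. \tag{17}$$

As $|G|^2\le S=1$ in (4), this proves $\kappa_*<\infty$.

For the lower bound, let $\phi(x)=\mathbb E[Y_*/(Y_*-x+ix)]$. The size-biased law of $Y_*$ has density $ye^{-y^2/4\pi}/2\pi$. This is larger at $2+t$ than at $2-t$ for $0<t<2$, so $\operatorname{Re}\phi(2)>0$. Also $x\operatorname{Re}\phi(x)\to-1/2$ as $x\to\infty$. Thus $\phi(x)=-ib$ for some $x>2$ and $b>0$.

We have $\mathbb EY_*^2=\pi$ and $\mathbb EY_*^3=4\pi$. Jensen's inequality under the size-biased law gives

$$b\ge\frac x{4\pi-2\pi x+2x^2}\ge\frac1{2x}.$$

The pair $G=\sqrt b\,e^{-i\pi/4}$, $\omega=x\sqrt{2b}$ is admissible in (4). Its ratio is $\omega/2\ge1/\sqrt2$.

**Part (a).** We may assume $\delta<\kappa_*$. Choose $(\omega,G_*)$ in (4) with ratio above $\kappa_*-\delta/4$, and put $s=(\kappa_*-\delta/2)\varepsilon+i\omega$. Consider any sequence of profiles with $\varepsilon\to0$ and $\tau\le(\kappa_*-\delta)\varepsilon$.

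By Lemma 8, the equations (3) converge locally uniformly near $G_*\mathbf 1$. Their limit has Jacobian $I+\mathbb E[g_*^2]B$, where $g_*=Y_*/(i\omega+G_*Y_*)$. The argument of $g_*^2$ is not constant, so $|\mathbb Eg_*^2|<\mathbb E|g_*|^2=1$, and this Jacobian is invertible. Hurwitz's theorem and uniqueness give $G_k(s)\to G_*$.

The $M_k$ converge too, by bounded convergence. Thus eventually $\sigma M_k<\varepsilon\operatorname{Re}G_k$ for all $k$. By (9), $SB\operatorname{Re}G>\operatorname{Re}G$, so $\lambda(s)>1$.

Hence every profile is unstable when $\varepsilon$ is small. Theorem 1(a) and Lemma 7 show that, with high probability, every QRE is unstable.

Trajectories of $h$ are bounded, so a convergent interior trajectory of (QLD) tends to a QRE. There are almost surely finitely many QRE. By the centre-stable manifold theorem, each unstable one attracts only a null set.

**Part (b).** We first construct a symmetric profile whose moments are bounded uniformly in $\tau>0$ and $\gamma\ge1/2$. By (13), $\chi$ decreases in $a$. So $a=\gamma\chi$ defines a continuous function $a(v)\le\min(1,1/\tau)$. At $v=1$ we have $q>v$.

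- If $\tau\ge3$, then $\ln Y$ is $1/\tau$-Lipschitz in $\eta$, so $\mathbb EY^r\le e^{r^2v/2\tau^2}$. In particular $q<v$ at $v=2$.
- If $\tau\le3$, then (16) gives $\rho/\sqrt v\to\infty$ uniformly as $v\to\infty$. It also gives $q/v\le\sqrt{2v}/(\gamma\rho)$. So $q<v$ at some absolute constant $v$.

The intermediate value theorem yields a profile with $v\le C$. In the second case, Jensen's inequality gives $\chi\ge1/(\tau+aq)$, so $a\ge c$ and the moments are again bounded.

Suppose this profile is not stable along a sequence with $\varepsilon\to0$ and $\tau\ge(\kappa_*+\delta)\varepsilon$. Then some $s$ with $\sigma\ge\tau$ has $S\ge1$ or $\Delta=0$. We rule out both.

*Case $S\ge1$.* By (9), $\sigma M\le\varepsilon\operatorname{Re}G$ and $|G|^2\le S<1/\gamma$. By (17), $\sigma\le C\varepsilon\sqrt{\operatorname{Re}w}$. Hence $\tau\to0$ and $\operatorname{Re}w\ge c$. Then $|g|\le C$, and $S\ge1$ forces $s$ to stay bounded.

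Pass to a limit $s\to i\omega$, $G\to G_*$, where by conjugation $\omega\ge0$. If $\omega=0$, Fatou's lemma gives $M\to\infty$, because $\mathbb E[Y_*^{-1};Y_*>0]=\infty$. If $\omega>0$, then $(\omega,G_*)$ is admissible in (4). Either way $\limsup\sigma/\varepsilon\le\kappa_*$, a contradiction.

*Case $\Delta=0$.* The determinant is the product, over the eigenvalues $b\in[-1,1]$ of $B$, of

$$\Delta_b=1-\varepsilon bR-\gamma b^2(R^2+UV).$$

Since $\operatorname{Re}g>0$, we have $V=\mathbb E[g\,|Y-\mathbb E[gY]/G|^2]\neq0$. Put

$$u=\frac gV\Big(Y-\frac{\mathbb E[gY]}G\Big),\qquad\beta=\mathbb E[u\eta],\qquad\mathcal C^\perp=\mathcal C(\eta,\eta)-\beta^2V .$$

Then $\mathbb Eu=0$, $\mathbb E[uY]=1$ and $1/V=\mathbb E[|u|^2/g]$. Also $\mathcal C^\perp=\mathbb E[g|\phi|^2]$, where $\phi=\eta-\beta Y-\text{const}$ satisfies $\mathbb E[g\phi]=\mathbb E[g\phi Y]=0$. So $\operatorname{Re}\mathcal C^\perp\ge0$. Substitution gives

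$$\frac vV\Delta_b=\frac vV-b^2w-\varepsilon b\beta+\frac{\gamma b^2}v\,\mathcal C^\perp .$$

Let $\mathcal I=\mathbb E[|u|^2/Y]$. We have $v=q$ and $q\,\mathbb E|u|^2\ge1$, so the real part of this expression is at least $q\sigma\mathcal I-\varepsilon|\beta|$.

Cauchy–Schwarz applied to $1=\mathbb E[u(Y-q)]$ gives $\mathcal I\ge1/(\mathbb EY^3-q^2)$. Moreover $\beta=a+\tau\mathbb E[u\ln Y]$, and $|\mathbb E[u\ln Y]|\le C\sqrt{\mathcal I}\le C'\mathcal I$. So $\Delta_b=0$ implies

$$(q-C\varepsilon)\,\sigma\le\varepsilon\,a\,(\mathbb EY^3-q^2).$$

Again $\tau\to0$. Lemma 8 then gives $\limsup\sigma/\varepsilon\le(4-\pi)/\sqrt2<\kappa_*$, a contradiction.

The profile is therefore stable for small $\varepsilon$, and Theorem 1(b) applies.

**Part (c).** By (9), condition (1) is equivalent to $\tau M(\tau)/\chi<\varepsilon$. Let $\varphi$ be the density of $\mathcal N(0,v)$. Changing variables from $\eta$ to $Y$ and using Lemma 8, as $(\varepsilon,\tau)\to(0,0)$,

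$$M(\tau)=\int_0^\infty\frac{\varphi(\rho+\tau\ln y+ay)}{\tau+ay}\,dy\sim\frac{\ln(1/\tau)}{a\sqrt{2\pi v}} .$$

Indeed, the ranges $y<\tau$ and $y>y_0$ contribute $O(1)$ for each fixed $y_0>0$. Between them, the numerator is arbitrarily close to $\varphi(0)$ when $y_0$ is small.

Since $a\chi\to1/2$ and $v\to\pi$, condition (1) becomes

$$(1+o(1))\,\frac{\sqrt2}\pi\,\tau\ln\frac1\tau<\varepsilon .$$

Inverting this relation and restoring the factor $\sqrt{N_0}$ completes the proof. ∎
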